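# How Many Gaussians Does It Take to Put a Mode Far from Every Mean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zickert and Yarman proved that every mode of a mixture of spherical Gaussians in $\mathbb R^n$ with common variance $\sigma^2$ lies within $\sqrt n\,\sigma$ of a mean. We determine how far this can be improved when the number of components is limited. For such mixtures we show: (1) Although $n+1$ components come arbitrarily close to the bound, attaining it takes at least $(n^2+3)/2$. Conversely, $(1+o(1))n^2$ components always suffice, and $(n+1)^2/2$ suffice for infinitely many $n$. (2) A point at distance at least $R\sigma$ from all means can maximize the mixture on a ball of radius $\rho\sigma$ around it. We find the least number of components this takes, up to absolute constants, for all $1\le R\le\sqrt n$ and $\rho>0$. (3) For a global maximum this number is $(1+o(1))e^{R^2/2}$ as $R\to\infty$. We also prove that attaining the Zickert–Yarman bound for arbitrary covariances takes $n^2/2-O(n)$ components, and we settle a question from their paper about the cross-polytope.

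## 1 Introduction

A greedy method for decomposing a signal into Gaussians must decide where to put each new component. Zickert and Yarman [ZY19] start it at a maximum of the smoothed residual, and justify this by bounding the distance from a mode of a Gaussian mixture model (GMM) to the nearest mean. For spherical components of common variance $\sigma^2$ their bound is $\sqrt n\,\sigma$. They show that $2n$ Gaussians on a cross-polytope come arbitrarily close to it. In a footnote they report numerical evidence that the cross-polytope also attains the bound, and they leave this open.

Two earlier results connect this distance with the number $M$ of components. First, the regular simplex, studied in [CW03, EFR13], has a central mode at any distance below $\sqrt n\,\sigma$ and uses $M=n+1$. Second, a *global* maximum always lies within $\sigma\sqrt{2\log M}$ of a mean [LLM+19, Observation 4]. This paper describes the whole range between these linear and exponential behaviours. Take $\sigma=1$.

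1. A mode at distance exactly $\sqrt n$ needs $(n^2+3)/2$ components (Theorem 4.2), and the leading constant cannot be raised (Proposition 4.4). The cross-polytope attains the bound if and only if $n\le3$ (Corollary 4.3).

2. Let $1\le R\le\sqrt n$ and $0<\rho\le R$. Suppose a point at distance at least $R$ from all means is to maximize the mixture on a ball of radius $\rho$ around it. The least number of components is, up to absolute constants (Theorem 4.9),
$$\min_{j=1,2}\left(R^{2j}+\frac{\min(1,R\rho)^{2j+2}\,e^{R\rho-\rho^2/2}}{\min\{1,\ (1-R^2/n)\rho^2+\rho^4/n\}}\right).$$

3. The same theorem gives exact asymptotics for global maxima as $R\to\infty$, and for $R=\sqrt n$ whenever $\rho\sqrt n\to\infty$.

We know of no earlier superlinear lower bound for local modes, and of no earlier construction matching the estimate of [LLM+19] up to the distance $\sqrt n$.

Our tools have well-known origins. The quadratic lower bound adapts the polynomial argument for spherical designs [DGS77] to a setting where fourth moments obey only an inequality. The other lower bounds are energy estimates in the spirit of [Yud93], based on Sidelnikov's inequality [Sid74]. Codes and Sidon sets are used to match moments in [Kön95, Kup06], and our Sidon set is a symmetric one of the kind studied in [FFK24]. The random construction uses concentration and nets as in [FLM77].

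Section 2 fixes the problem and Section 3 builds the point configurations. The theorems are stated and proved in Section 4, and Section 5 lists what remains open.

## 2 Problem statement

A GMM with $M$ components is a function
$$f(x)=\sum_{m=1}^M a_m\exp\Big\{-\tfrac12(x-x_m)^T\Sigma_m^{-2}(x-x_m)\Big\},\qquad a_m>0,\quad \Sigma_m>0 .$$
Write $\sigma_{m,\max}$ and $\sigma_{m,\min}$ for the extreme eigenvalues of $\Sigma_m$. A mode is a local maximum, not necessarily strict, and we always translate it to the origin. The theorem of [ZY19] then says that $|x_m|\le\sqrt n\,\sigma_{m,\max}^2/\sigma_{m,\min}$ for some $m$. We call $f$ *extremal* if the origin is a mode and
$$|x_m|\ge\sqrt n\,\sigma_{m,\max}^2/\sigma_{m,\min}\qquad\text{for all }m.$$

We call $f$ *standard* if every $\Sigma_m=I$. Any common variance reduces to this case by scaling. Let $w_m$ be the share of component $m$ in $f(0)$, so that $\sum w_m=1$. For standard $f$,
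$$f(x)=f(0)\,e^{-|x|^2/2}\sum_m w_me^{(x,x_m)}.\tag{1}$$
The origin is an *$(R,\rho)$-peak* of a standard GMM if all $|x_m|\ge R$ and $f(x)\le f(0)$ for $|x|\le\rho$. The second condition reads
$$\sum_m w_me^{(x,x_m)}\le e^{|x|^2/2},\qquad |x|\le\rho.\tag{2}$$

The problem is to find the least number $M(n,R,\rho)$ of components of a standard GMM in $\mathbb R^n$ with an $(R,\rho)$-peak, where $1\le R\le\sqrt n$. The value $\rho=\infty$ describes global maxima, and $M(n,R,0):=\min_{\rho>0}M(n,R,\rho)$ describes modes.

Condition (2) survives embedding in a larger space, so $M(n,R,\rho)$ is non-increasing in $n$. Since $\cosh z\le e^{z^2/2}$, the vertices of a cube give
$$M(n,R,\infty)\le2^{\lceil R^2\rceil}.\tag{3}$$

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only absolute constants. For $\theta$ uniform on $S^{n-1}$ put $\mu_k=\mathbb E(\theta,e_1)^k$. The odd moments vanish, and
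$$\mu_{2i}=\frac{(2i-1)!!}{n(n+2)\cdots(n+2i-2)}.$$

## 3 Proposed construction

We first find about $n^2$ points on the sphere of radius $\sqrt n$ whose fourth moments lie strictly below the Gaussian ones. We then superpose randomly rotated copies to control all higher even moments.

### 3.1 An explicit configuration

Split $x\in\mathbb R^n$ into blocks $x_{[i]}$. There are $\lfloor n/2\rfloor$ blocks in $\mathbb C=\mathbb R^2$, and one real block if $n$ is odd. Put $\gamma_i=3/2$ for complex blocks and $\gamma_i=2$ for the real block, and define
$$p(x)=\sum_i\gamma_i|x_{[i]}|^4 .$$

**Lemma 3.1.** *Let $q\ge n+2$ be a prime. There is a family of $q(q-1)$ vectors of length $\sqrt n$ such that a uniformly chosen member $Y$ satisfies*
$$\mathbb E(x,Y)=\mathbb E(x,Y)^3=0,\qquad \mathbb E(x,Y)^2=|x|^2,\qquad \mathbb E(x,Y)^4=3|x|^4-p(x).$$
*The inner product of any two members is at most $2\sqrt q+q-n$ in absolute value.*

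*Proof.* Let $\Gamma$ be the product of the multiplicative group $\mathbb F_q^*$ and the additive group $\mathbb F_q$, and put $s(u)=(u,u-u^{-1})\in\Gamma$. Then $s(1)$ is the identity, $s(u^{-1})=s(u)^{-1}$, and
$$s(u_1)s(u_2)=\big(P,\ (u_1+u_2)(1-P^{-1})\big),\qquad P=u_1u_2 .$$
Unless $P=1$, this element determines the unordered pair $\{u_1,u_2\}$. Hence $s(u_1)s(u_2)s(u_3)s(u_4)$ is the identity only if the $u_i$ split into two pairs of mutual inverses. Padding with ones, we see that a product of at most four factors $s(u)$ with $u\ne1$ is trivial only if the factors cancel in pairs.

Choose $A\subset\mathbb F_q^*\setminus\{\pm1\}$ with $\lfloor n/2\rfloor$ elements, no two of them inverse to each other. For each character $\chi$ of $\Gamma$, let $y_\chi$ have complex blocks $\sqrt2\,\chi(s(u))$, $u\in A$. If $n$ is odd, let its real block be $\chi(s(-1))=\pm1$.

By orthogonality of characters, $Y$ has the same moments up to order four as a vector with independent blocks, each uniform on the circle of radius $\sqrt2$ or on $\{\pm1\}$. For that vector, block $i$ contributes to $(x,Y)$ a symmetric variable with variance $|x_{[i]}|^2$ and fourth cumulant $-\gamma_i|x_{[i]}|^4$. This gives the moments.

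For $\chi\ne\chi'$, the number $(y_\chi,y_{\chi'})$ is the sum of $(\chi\overline{\chi'})(s(u))$ over $n$ of the elements $u\in\mathbb F_q^*$. The sum over all $u$ is either zero or a twisted Kloosterman sum, which has modulus at most $2\sqrt q$ by Weil's bound [Wei48]. ∎

### 3.2 Random rotations

Let $\mathcal B_1$ be an orthonormal basis. Let $\mathcal B_2$ be the family of Lemma 3.1 for the least admissible $q$, scaled to unit length. Their sizes are $N_1=n$ and, by the prime number theorem, $N_2=(1+o(1))n^2$. For large $n$, both satisfy
$$\sum_{\theta\in\mathcal B_j}(x,\theta)^2=\frac{N_j}{n}|x|^2,\qquad\sum_{\theta\in\mathcal B_j}(x,\theta)^4\le4|x|^4,\qquad|(\theta,\theta')|\le\tfrac12\quad(\theta\ne\theta').\tag{4}$$

We use three standard facts; see [Led01, FLM77].

* If $n\ge4$ and $F$ is $\ell$-Lipschitz on $(S^{n-1})^K\subset\mathbb R^{nK}$, then under the uniform measure
$$\mathbb P(F\ge\mathbb EF+r)\le e^{-nr^2/(4\ell^2)}.\tag{5}$$
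* For $0<\gamma<1$, the sphere has a $\gamma$-net of at most $(3/\gamma)^n$ points.
* The maximum of a norm on the sphere is at most $(1-\gamma)^{-1}$ times its maximum on such a net.

**Lemma 3.2.** *There are absolute constants $n_0$, $C$ and $\beta\in(0,1)$, and for each $\eta\in(0,1)$ an integer $K_\eta\ge1$, with the following property. Let $n\ge n_0$, $j\in\{1,2\}$, $\delta\in(0,1)$, $K\ge K_\eta$ and $L=KN_j\le e^n$. Then there are unit vectors $\theta_1,\dots,\theta_L$ such that $S_k(x):=\sum_m(x,\theta_m)^k$ satisfies, for every unit vector $x$:*

1. $S_2(x)=L\mu_2$;
2. $S_k(x)\le(1+\delta)(1+L\mu_k)+C\delta^{-2}\beta^k$ *for all even* $k\ge4$;
3. *if $j=2$, then* $S_4(x)/L\le\mu_4+\eta\,(3/n^2-\mu_4)$.

*Proof.* Take the union of $U_1\mathcal B_j,\dots,U_K\mathcal B_j$, where the $U_l$ are independent Haar orthogonal matrices. Claim 1 follows from (4). For fixed $x$, the points $\xi_l=U_l^Tx$ are independent and uniform on the sphere. Each step below fails with probability at most $1/4$.

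*Step 1: separation.* A cap of angular radius $\varphi\le\pi/2$ has measure at most $\sin^{n-1}\varphi$. Put $b_0=\sqrt{1-e^{-6}}$. By (4) and a union bound, all pairs of our vectors have $|(\theta,\theta')|\le b_0$, except with probability at most $L^2e^{-3(n-1)}\le e^{3-n}$.

Now $(x,\theta)^2+(x,\theta')^2\le1+|(\theta,\theta')|$ for every unit $x$. So at most one vector has $|(x,\theta)|>b:=\sqrt{(1+b_0)/2}$, and
$$S_k(x)\le1+F_k^2,\qquad F_k:=\Big(\sum_{l=1}^K\sum_{\theta\in\mathcal B_j}\min\{|(\xi_l,\theta)|,b\}^k\Big)^{1/2}.$$

*Step 2: claim 2.* For $k\ge4$, the function $\psi(z)=\min\{|z|,b\}^{k/2}$ satisfies
$$|\psi(z)-\psi(z')|\le\tfrac k2\,b^{k/2-2}(|z|+|z'|)\,|z-z'| .$$
By Cauchy–Schwarz and the fourth-moment bound in (4), for unit vectors $\xi,\xi'$,
$$\Big(\sum_{\theta\in\mathcal B_j}|\psi((\xi,\theta))-\psi((\xi',\theta))|^2\Big)^{1/2}\le2k\,b^{k/2-2}|\xi-\xi'| .$$
Thus $F_k$ is Lipschitz in $(\xi_1,\dots,\xi_K)$ with constant $\ell_k=3kb^{k/2}$. Also $\mathbb EF_k\le\sqrt{L\mu_k}$.

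Apply (5) with $r_k^2=12\ell_k^2\log(24k/\delta)$ at each point of a $\delta/(8k)$-net. The total failure probability over all $k$ is at most $\sum_k(24k/\delta)^{-2n}<1/4$. Outside this event we have on the net
$$S_k\le1+(1+\delta/3)L\mu_k+(1+3/\delta)r_k^2\le1+(1+\delta/3)L\mu_k+C\delta^{-2}k^3b^k .$$
Since $S_k^{1/k}$ is a norm, passing to the whole sphere costs a factor $(1-\delta/(8k))^{-k}\le1+\delta/3$. Claim 2 follows with $\beta=(1+b)/2$.

*Step 3: claim 3.* Lemma 3.1 gives
$$n^2S_4(x)/L=3-\frac1K\sum_lp(\xi_l),\qquad\mathbb Ep=3-n^2\mu_4=\frac6{n+2}.$$
We must therefore show that $K^{-1}\sum_lp(\xi_l)\ge(1-\eta)\mathbb Ep$ for all $x$. Put
$$\tilde p(\xi)=\frac1n\sum_i\gamma_i\min\{\sqrt n|\xi_{[i]}|,T\}^4\le np(\xi).$$
The variables $\sqrt n|\xi_{[i]}|$ have bounded sixth moments. Hence $\mathbb E\tilde p\ge n\mathbb Ep-\eta/3$ for a suitable $T=T(\eta)\ge1$.

The function $\tilde p$ is $8T^3$-Lipschitz. So $K^{-1}\sum_l\tilde p(\xi_l)$ is $8T^3$-Lipschitz in $x$, and $8T^3/\sqrt K$-Lipschitz in $(\xi_1,\dots,\xi_K)$. Apply (5) to its negative, with $r=\eta/3$, on an $\eta/(24T^3)$-net. The failure probability is at most $(72T^3/\eta)^ne^{-cnK\eta^2/T^6}$, which is below $1/4$ if $K_\eta$ is large enough. Otherwise the average is at least $n\mathbb Ep-\eta\ge(1-\eta)n\mathbb Ep$ on the whole sphere. ∎

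## 4 Theoretical considerations

We first treat equality in the bound of [ZY19], which is governed by the fourth-order Taylor term of $f$. We then treat general peaks, where all orders matter.

### 4.1 Modes at the extremal distance

**Lemma 4.1.** *If $f$ is extremal, then $\Sigma_m=\sigma_mI$ and $|x_m|=\sqrt n\,\sigma_m$ for every $m$. The Taylor terms of $f$ at the origin of degrees one, two and three vanish, and the term of degree four is non-positive.*

*Proof.* As in [ZY19], we take the trace of the Hessian:
$$0\ge\frac{\operatorname{Tr}Hf(0)}{f(0)}=\sum_mw_m\big(|\Sigma_m^{-2}x_m|^2-\operatorname{Tr}\Sigma_m^{-2}\big).$$
Extremality gives
$$|\Sigma_m^{-2}x_m|^2\ge\sigma_{m,\max}^{-4}|x_m|^2\ge n\sigma_{m,\min}^{-2}\ge\operatorname{Tr}\Sigma_m^{-2}.$$
So equality holds throughout, which proves the first claim. The Hessian is negative semidefinite with trace zero, and hence vanishes. At a local maximum with zero Hessian, the cubic term vanishes and the quartic term is non-positive. ∎

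**Theorem 4.2.** *A standard extremal GMM has at least $(n^2+3)/2$ components. An extremal GMM with arbitrary covariances has at least $n^2/2-23n$ components.*

*Proof.* Write $\theta_m=x_m/|x_m|$ and $y_m=\sqrt n\,\theta_m$.

*Standard mixtures.* Here $x_m=y_m$. Fix $l$, and let $Z$ equal $(\theta_l,y_m)$ with probability $w_m$. By (1) and Lemma 4.1,
$$\mathbb EZ=\mathbb EZ^3=0,\qquad\mathbb EZ^2=1,\qquad\mathbb EZ^4\le3 .$$
Put $Q(z)=1+\sqrt n\,z+\frac{n-1}2(z^2-1)$ and $\Lambda=Q(\sqrt n)=(n^2+3)/2$. The index $m=l$ gives $Z=\sqrt n$, so
$$w_l\Lambda^2\le\mathbb EQ(Z)^2=1+n+\frac{(n-1)^2}4(\mathbb EZ^4-1)\le\Lambda .$$
Thus $w_l\le1/\Lambda$ for every $l$, and $M\ge\Lambda$.

*Arbitrary covariances.* Let $(v_m)$ be the probability vector proportional to $(w_m\sigma_m^{-4})$. Put $B=\sum v_my_my_m^T$, so that $\operatorname{Tr}B=n$. Non-positivity of the quartic term reads
$$\sum_mv_m(x,y_m)^4-6|x|^2(x,Bx)+3|x|^4\le0,\qquad x\in\mathbb R^n.\tag{6}$$
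By Jensen's inequality, each eigenvalue $\lambda$ of $B$ satisfies $\lambda^2-6\lambda+3\le0$. Hence $\lambda<11/2$.

Now average (6) over a centred Gaussian vector $x$ whose covariance $V$ commutes with $B$. Using $\sum v_m(y_m,Vy_m)^2\ge(\operatorname{Tr}BV)^2$, we get
$$\big(\operatorname{Tr}(B-I)V\big)^2\le4\operatorname{Tr}BV^2-2\operatorname{Tr}V^2 .$$
If $V$ is the positive part of $B-I$, this gives $\operatorname{Tr}V^2\le20$. If $V$ is the negative part, it gives $\operatorname{Tr}V^2\le2$. Therefore $\operatorname{Tr}B^2=n+\operatorname{Tr}(B-I)^2\le n+22$.

Finally let $Z$ equal $(\theta_l,y_m)$ with probability $v_lv_m$. Then $\mathbb EZ^2=\operatorname{Tr}B^2/n$, and (6) gives $\mathbb EZ^4\le6\mathbb EZ^2-3$. Keeping only the terms $l=m$ and using $\sum v_m^2\ge1/M$, we obtain
$$\frac{(n-1)^2}M\le\mathbb E(Z^2-1)^2\le4\mathbb EZ^2-2\le2+\frac{88}n .$$
So $M\ge\frac12(n-1)^2(1-44/n)\ge n^2/2-23n$. ∎

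**Corollary 4.3.** *The equally weighted standard GMM with means $\pm\sqrt n\,e_1,\dots,\pm\sqrt n\,e_n$ has a mode at the origin if and only if $n\le3$. For $n\le3$ this mode is a global maximum, and $M(n,\sqrt n,\rho)=2n$ for all $0\le\rho\le\infty$.*

*Proof.* For $n\ge4$ we have $2n<(n^2+3)/2$, so Theorem 4.2 rules out a mode. For $n\le3$ we have $2n=\lceil(n^2+3)/2\rceil$, and $n^{k-1}\le(2k-1)!!$ for all $k\ge1$. Hence
$$\frac1n\sum_{i=1}^n\cosh\big(\sqrt n\,(x,e_i)\big)\le1+\sum_{k\ge1}\frac{n^{k-1}|x|^{2k}}{(2k)!}\le e^{|x|^2/2}.\qquad∎$$

**Proposition 4.4.** *For every prime $q\ge n+2$ we have $M(n,\sqrt n,0)\le q(q-1)$. In particular $M(n,\sqrt n,0)\le(1+o(1))n^2$. If $n=4^k-1$ with $k\ge2$, then*
$$\frac{n^2+3}2\le M(n,\sqrt n,0)\le\frac{(n+1)^2}2 .$$
*Thus the constant $1/2$ is optimal in both parts of Theorem 4.2.*

*Proof.* Use the vectors of Lemma 3.1 as means, with equal weights. By (1),
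$$f(x)/f(0)=1-p(x)/24+O(|x|^5).$$
Since $p(x)>0$ for $x\ne0$, the origin is a strict mode.

The binary Kerdock code of length $4^k$ has $4^{2k}$ words and dual distance six. Consequently any five coordinates of a random codeword are independent and uniform [MS77, Chapters 5 and 15]. Keep the words with a fixed first coordinate, delete that coordinate, and write the symbols as $\pm1$. This gives $(n+1)^2/2$ vectors in $\{\pm1\}^n$ with four-wise independent uniform coordinates. With these means and equal weights,
$$f(x)/f(0)=1-\tfrac1{12}\sum_i(x,e_i)^4+O(|x|^5).\qquad∎$$

**Remark 4.5.** The equality $M(n,\sqrt n,0)=(n^2+3)/2$ holds only for $n=1$ and $n=3$. Indeed, suppose it holds and $n\ge2$. The proof of Theorem 4.2 then forces $Q((\theta_l,y_m))=0$ for all $m\ne l$, that is,
$$(y_l,y_m)=\frac{-n\pm\sqrt{(n-1)^3+1}}{n-1}.$$
All weights are equal, so for fixed $l$ these $M-1$ numbers sum to $-n$. If the root were irrational, the two signs would occur equally often, giving $M=n$, which is false. So $(n-1)^3+1$ is a square. By Euler's theorem, the integer points of $Y^2=X^3+1$ have $X\in\{-1,0,2\}$. Hence $n=3$.

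### 4.2 Peaks with prescribed distance and radius

Let $1\le R\le\sqrt n$ and $0<\rho\le R$. Put
$$\tau=R\rho,\qquad\epsilon=1-R^2/n,\qquad\Delta(t)=\min\{1,\ \epsilon t^2+t^4/n\}.$$
For $0<t\le R$ we have
$$t^4/R^2\le\epsilon t^2+t^4/n\le t^2 .\tag{7}$$

We compare finite mixtures with the mixture whose means are spread uniformly over the sphere of radius $R$. At distance $t$ from the origin, its relative drop in height is
$$G(t)=1-e^{-t^2/2}\sum_{i\ge0}\frac{(Rt)^{2i}\mu_{2i}}{(2i)!}=\mathbb E(1-\pi_{X_t}),\qquad\pi_i=\prod_{l=0}^{i-1}\frac{R^2}{n+2l},$$
where $X_t$ is a Poisson variable with mean $t^2/2$. The idea behind both of our bounds is that the bump made by a single component has to fit into this drop. We need three lemmas.

**Lemma 4.6.** *For $0<t\le R$ we have $G(t)\asymp\Delta(t)$ and $tG'(t)\le4G(t)$. Moreover, $G(t)\to1$ uniformly as $t^4/R^2\to\infty$. If $R=\sqrt n\to\infty$, then $G(t)=(1+o(1))(1-e^{-t^4/(4n)})$ uniformly in $t$.*

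*Proof.* Write $X=X_t$ and $\lambda=t^2/2$. Put $\alpha_i=\epsilon i+i(i-1)/n$ and $\alpha=\mathbb E\alpha_X=\epsilon\lambda+\lambda^2/n$. From $\pi_i=(1-\epsilon)^i\prod_{l<i}(1+2l/n)^{-1}$ we get
$$\frac{\alpha_i}{1+\alpha_i}\le1-\pi_i\le\min(1,\alpha_i).$$
The identity $\mathbb E[X\phi(X)]=\lambda\mathbb E\phi(X+1)$ gives $\mathbb E\frac{\alpha_X}{1+\alpha_X}\ge\alpha\,\mathbb E\frac1{1+\alpha_{X+2}}$. By Jensen's inequality,
$$\frac{\alpha}{1+\alpha+2\epsilon+(2t^2+2)/n}\le G(t)\le\min(1,\alpha).\tag{8}$$
The denominator is at most $7+\alpha$. Together with (7), this proves that $G\asymp\Delta$ and that $G\to1$ as claimed.

Let $R=\sqrt n\to\infty$, so that $\alpha=t^4/(4n)$. By passing to subsequences we may assume $\alpha\to\alpha_*\in[0,\infty]$. The cases $\alpha_*=0$ and $\alpha_*=\infty$ follow from (8). In the remaining case $X/\sqrt n\to\sqrt{\alpha_*}$ in probability, so $\pi_X\to e^{-\alpha_*}$ in probability and $G\to1-e^{-\alpha_*}$.

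For the derivative, note that $d_l=(n+2l)/R^2-1$ is a non-negative arithmetic progression. Thus $1/\pi_i-1\ge\sum_{l<i}d_l\ge id_{i-1}/2$, and
$$i(\pi_{i-1}-\pi_i)=id_{i-1}\pi_i\le2(1-\pi_i).$$
Consequently $tG'(t)=2\,\mathbb E[X(\pi_{X-1}-\pi_X)]\le4G(t)$. ∎

Put $h_j(z)=\sum_{i>j}z^{2i}/(2i)!$, a tail of the series for $\cosh z$.

**Lemma 4.7.** *If a standard GMM with $M$ components has an $(R,\rho)$-peak, then $M\ge e^{\tau-\rho^2/2}$, and for every integer $j\ge0$,*
$$M\ge\frac{e^{-\rho^2/2}\,h_j(\tau)}{G(\rho)+\mathbb P(X_\rho>j)} .$$
*If $R=\sqrt n$, then $h_j(\tau)$ may be replaced by $\sum_{k\ge2j+2}\tau^k/k!$.*

*Proof.* Let $\theta_m=x_m/|x_m|$. For the first bound, apply (2) at $\rho\theta_l$ for an index with $w_l\ge1/M$.

Next, average (2) over the points $\pm\rho\theta_l$ with weights $w_l/2$. Since $|x_m|\ge R$,
$$\sum_{l,m}w_lw_m\cosh\big(\tau(\theta_l,\theta_m)\big)\le e^{\rho^2/2}.\tag{9}$$
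Sidelnikov's inequality states that
$$\sum_{l,m}w_lw_m(\theta_l,\theta_m)^k-\mu_k=\Big|\sum_mw_m\theta_m^{\otimes k}-\mathbb E\,\theta^{\otimes k}\Big|^2\ge0,$$
where $\theta$ is uniform on the sphere. Apply it to the terms of degree at most $2j$ in (9). In the remainder, which is non-negative, keep only the pairs $l=m$. This gives
$$\sum_{i\le j}\frac{\tau^{2i}\mu_{2i}}{(2i)!}+\frac{h_j(\tau)}M\le e^{\rho^2/2}.$$
The sum on the left is at least $e^{\rho^2/2}\big(1-G(\rho)-\mathbb P(X_\rho>j)\big)$, and the second bound follows.

If $R=\sqrt n$, then all $|x_m|=R$ by Lemma 4.1. Averaging over the points $\rho\theta_l$ alone gives (9) with $\exp$ in place of $\cosh$. The same argument applies, because $\sum_{k\ge2j+2}z^k/k!\ge0$ for all real $z$ by Taylor's theorem. ∎

For $j=1,2$ define
$$\Phi_j(t)=\frac{e^{-t^2/2}h_j(Rt)}{G(t)}\asymp\frac{\min(1,Rt)^{2j+2}\,e^{Rt-t^2/2}}{\Delta(t)}.\tag{10}$$

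**Lemma 4.8.** *For each $\eta\in(0,1/4]$ there are $R_\eta$ and $C_\eta$ with the following property. Let $R\ge R_\eta$ and $R^2\le n\le3R^2$. Let either $j=2$, or $j=1$ and $\Phi_1(\rho)\le R^4$. Then some equally weighted standard GMM, with all means of length $R$, has an $(R,\rho)$-peak and at most*
$$C_\eta R^{2j}+2\big(1+C\eta+C_\eta e^{-c\tau}\big)\Phi_j(\rho)$$
*components.*

*Proof. Step 1: growth of $\Phi_j$.* For $z\ge0$,
$$h_j'(z)-h_j(z)=\sum_{k\le2j}\frac{(-z)^k}{k!}-e^{-z}\ge0.\tag{11}$$
With $z=Rt$, Lemma 4.6 gives
$$t(\log\Phi_j)'(t)\ge zh_j'(z)/h_j(z)-t^2-4 .$$
If $z\le5$, the power series shows that $zh_j'/h_j\ge4+cz^2$, and this is at least $4+t^2$ for large $R$. If $5/R\le t\le R-1$, then (11) bounds the right side below by $t(R-t)-4\ge0$. So $\Phi_j$ is non-decreasing on $(0,R-1]$.

On $[R-1,R]$ we have $\Phi_j(t)=(\frac12+o(1))e^{Rt-t^2/2}$ as $R\to\infty$, and $Rt-t^2/2$ increases there. Hence, for $R\ge R_\eta$,
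$$\Phi_j(t)\le(1+\eta)\Phi_j(\rho)\le Ce^{R^2/2},\qquad0<t\le\rho.\tag{12}$$
With $\beta$ from Lemma 3.2, we also have
$$e^{-(1-\beta)Rt}\,\Phi_j(t)\le Ce^{-c\tau}\Phi_j(\rho),\qquad0<t\le\rho.\tag{13}$$
For $t\ge\rho/4$ this follows from (12). For $t\le\rho/4$, combine (11) with $G(\rho)\le4^4G(\rho/4)$ and $\rho^2\le\tau$ to get $\Phi_j(t)\le\Phi_j(\rho/4)\le4^4e^{-\tau/4}\Phi_j(\rho)$.

*Step 2: choice of $\delta$.* We have $\mathbb P(X_t>j)\le\min(1,t^{2j+2})$. Let $t\le\rho$. If $j=2$, then (7) gives $\min(1,t^6)\le(1+\tau^2)\Delta(t)$. If $j=1$, then (12) gives $\Phi_1(t)\le2R^4$, while $e^{-t^2/2}h_1(z)\ge e^{-z/2}h_1(z)\ge cz^4$. Thus $G(t)\ge ct^4$.

In both cases, $\delta=c\eta/(1+\tau^2)$ with a small absolute $c<1$ satisfies
$$\delta\,\mathbb P(X_t>j)\le\eta\,G(t),\qquad0<t\le\rho.\tag{14}$$

*Step 3: the mixture.* Take the vectors of Lemma 3.2, with $L$ to be chosen. Use the $2L$ means $\pm R\theta_m$ with equal weights. For a unit vector $x$,
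$$\frac{f(tx)}{f(0)}=e^{-t^2/2}\sum_{k\text{ even}}\frac{z^k}{k!}\,\frac{S_k(x)}L .$$
Replacing each $S_k/L$ by $\mu_k$ would give $1-G(t)$. We bound the excess degree by degree.

There is no excess for $k=0,2$. If $j=2$, the excess for $k=4$ is at most $\eta\,\mathbb P(X_t=2)(1-\pi_2)\le\eta G(t)$, by claim 3 and $R^2\le n$. By claim 2, the total excess for $k>2j$ is at most
$$\delta\,\mathbb P(X_t>j)+\frac{e^{-t^2/2}}L\Big((1+\delta)h_j(z)+C\delta^{-2}h_j(\beta z)\Big).$$
By (11), $h_j(\beta z)\le e^{-(1-\beta)z}h_j(z)$. Now (12)–(14) yield, for $0<t\le\rho$,
$$\frac{f(tx)}{f(0)}\le1-G(t)\left(1-2\eta-\frac{(1+\eta)^2+C\delta^{-2}e^{-c\tau}}L\,\Phi_j(\rho)\right).$$

Choose the least $K\ge K_\eta$ for which $L=KN_j$ makes the bracket non-negative. After decreasing $c$, the factor $(1+\tau^2)^2$ in $\delta^{-2}$ is absorbed by the exponential. Also $N_j\le CR^{2j}$. So $2L$ obeys the stated bound. Finally, (12) gives $L\le C_\eta e^{n/2}\le e^n$ if $R_\eta$ is large, as Lemma 3.2 requires. ∎

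**Theorem 4.9.** *Let $1\le R\le\sqrt n$ and $0<\rho\le R$.*

**(a)** *With absolute implied constants,*
$$M(n,R,\rho)\asymp\min_{j=1,2}\left(R^{2j}+\frac{\min(1,R\rho)^{2j+2}\,e^{R\rho-\rho^2/2}}{\min\{1,\ (1-R^2/n)\rho^2+\rho^4/n\}}\right).$$
*For radii larger than $R$, including $\infty$, the order is the same as for $\rho=R$.*

**(b)** *As $\rho\sqrt n\to\infty$ with $\rho\le\sqrt n$,*
$$M(n,\sqrt n,\rho)=(1+o(1))\,\frac{e^{\rho\sqrt n-\rho^2/2}}{1-e^{-\rho^4/(4n)}} .$$

**(c)** *As $R\to\infty$, uniformly in $n\ge R^2$,*
$$M(n,R,\infty)=(1+o(1))\,e^{R^2/2}.$$

*Proof.* By (10), the expression in (a) is comparable to $\min_j(R^{2j}+\Phi_j(\rho))$.

*Upper bounds.* For bounded $R$ use (3). If $n>3R^2$, work in dimension $\lceil2R^2\rceil$ instead. This changes $\Delta$ by a factor of at most two, since $\epsilon\ge1/2$ in both dimensions.

Lemma 4.8 with $\eta=1/4$ gives $M\lesssim R^4+\Phi_2(\rho)$. It also gives $M\lesssim R^2+\Phi_1(\rho)$ when $\Phi_1(\rho)\le R^4$. When $\Phi_1(\rho)>R^4$, the second bound follows from the first, because $\Phi_2\le\Phi_1$.

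All means in Lemma 4.8 have length $R$, so the mixture decreases along rays outside the ball of radius $R$. For $\rho=R$ the peak is therefore a global maximum.

In (b), and in (c) with $\rho=R$, we have $R^2\ge\tau\to\infty$. By Lemma 4.6, $2\Phi_2(\rho)$ is asymptotic to the claimed expression. Moreover $R^4=o(\Phi_2(\rho))$. This is clear in (c), and in (b) it follows from $\Phi_2(\rho)\gtrsim n^3e^{\tau/2}/\tau^4$. Apply Lemma 4.8 with $j=2$, and then let $\eta\to0$.

*Lower bounds for large $\tau$.* The lower bound in (c) is the first claim of Lemma 4.7 with $\rho=R$. We next show that, uniformly as $\tau\to\infty$,
$$M\ge(\kappa-o(1))\,\frac{e^{\tau-\rho^2/2}}{G(\rho)},\tag{15}$$
where $\kappa=1$ if $R=\sqrt n$ and $\kappa=1/2$ otherwise. Note that $R\ge\sqrt\tau\to\infty$.

If $\rho\ge R^{2/3}$, then $G(\rho)\to1$ and the first claim of Lemma 4.7 suffices. Otherwise put $J=\lceil\tau/4\rceil$. For large $\tau$,
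$$\mathbb P(X_\rho\ge J)\le\frac{(\rho^2/2)^J}{J!}\le(2e\rho/R)^J\le(2eR^{-1/3})^J\le R^{-7}.$$
This is $o(G(\rho))$, since (7) gives $G(\rho)\gtrsim\min(1,\tau^4/R^6)\ge R^{-6}$. The terms of degree below $2J$ in the exponential series at $\tau$ sum to $o(e^\tau)$. So Lemma 4.7 with $j=J-1$ gives (15).

Together with Lemma 4.6, this proves (b). It also proves (a) for $\tau\ge\tau_0$, where $\tau_0$ is an absolute constant, because
$$e^{\tau-\rho^2/2}/\Delta(\rho)\ge R^2e^{\tau/2}/\tau^2\gtrsim R^2 .$$

*Lower bounds for $\tau\le\tau_0$.* Now $\rho^2\le\tau_0$, and Lemma 4.7 gives
$$M\gtrsim\frac{\tau^{2j+2}}{\Delta(\rho)+\rho^{2j+2}},\qquad j=0,1,2 .$$
By (7), $\rho^6\lesssim\Delta(\rho)\le\rho^2$ in this range. The three values of $j$ therefore give, in turn,
$$M\gtrsim R^2,\qquad M\gtrsim\min\{\Phi_1(\rho),R^4\},\qquad M\gtrsim\Phi_2(\rho).$$
The sum of the three right sides is at least $\min_j(R^{2j}+\Phi_j(\rho))$. ∎

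**Corollary 4.10.** *At the extremal distance there are four regimes:*

| radius of the peak | order of $M(n,\sqrt n,\rho)$ |
|---|---|
| $0<\rho\le n^{-1}$ | $n^2$ |
| $n^{-1}\le\rho\le n^{-1/2}$ | $n^4\rho^2$ |
| $n^{-1/2}\le\rho\le n^{1/4}$ | $n\rho^{-4}e^{\rho\sqrt n-\rho^2/2}$ |
| $n^{1/4}\le\rho\le n^{1/2}$ | $e^{\rho\sqrt n-\rho^2/2}$ |

*Proof.* Put $R=\sqrt n$ in Theorem 4.9(a). ∎

**Remark 4.11.** A centred random vector $Y$ in $\mathbb R^n$ with covariance $I$ is called strictly sub-Gaussian if $\mathbb Ee^{(x,Y)}\le e^{|x|^2/2}$ for all $x$. Taking $x=y$ shows that an atom $y$ has mass at most $e^{-|y|^2/2}$. A finitely supported $Y$ thus has entropy at least $n/2$, and so takes at least $e^{n/2}$ values. By Theorem 4.9(c) and Lemma 4.1, the smallest possible support has size $(1+o(1))e^{n/2}$. Independent signs use $2^n$ values.

## 5 Conclusion

For spherical Gaussians of common variance, the bound $\sqrt n\,\sigma$ of [ZY19] can be approached with $n+1$ components. Attaining it at a mode takes $\Theta(n^2)$ components, and attaining it at a global maximum takes $(1+o(1))e^{n/2}$. Theorem 4.9 interpolates between these cases up to absolute constants.

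Two questions are not settled here. We have shown that $M(n,\sqrt n,0)/n^2$ has lower limit $1/2$ and upper limit at most $1$, but we do not know whether it converges. Also, our lower bound for arbitrary covariances concerns only the extremal distance, and Theorem 4.9 assumes a common variance.

## References

[CW03] M. Á. Carreira-Perpiñán and C. K. I. Williams. An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, University of Edinburgh, 2003.

[DGS77] P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

[EFR13] H. Edelsbrunner, B. T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry*, 49:797–822, 2013.

[FFK24] A. Forey, J. Fresán, and E. Kowalski. Sidon sets in algebraic geometry. *International Mathematics Research Notices*, 2024.

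[FLM77] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

[Kön95] H. König. Isometric imbeddings of Euclidean spaces into finite dimensional $\ell_p$-spaces. *Banach Center Publications*, 34:79–87, 1995.

[Kup06] G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM Journal on Numerical Analysis*, 44:897–907, 2006.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[LLM+19] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.

[MS77] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[Sid74] V. M. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mathematics of the USSR-Sbornik*, 24:147–157, 1974.

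[Wei48] A. Weil. On some exponential sums. *Proceedings of the National Academy of Sciences*, 34:204–207, 1948.

[Yud93] V. A. Yudin. The minimum of potential energy of a system of point charges. *Discrete Mathematics and Applications*, 3:75–81, 1993.

[ZY19] G. Zickert and C. E. Yarman. Gaussian mixture model decomposition of multivariate signals. arXiv:1909.00367, 2019.
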